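# LambdaSTC Edge Labeling Is NP-Hard to Approximate Within 2 − ε for Small Fixed λ

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong triadic closure labeling asks which ties in a network are weak and which are missing. Bengali and Veldt introduced a parameterized version, LambdaSTC, in which a weak edge costs $1-\lambda$ and a missing edge costs $\lambda$. They gave a 3-approximation for every $\lambda$, which Adriaens and Tatti improved to a 2-approximation. We show that, unless P = NP, no smaller constant is achievable for all fixed $\lambda$. For every $\varepsilon>0$ and every fixed $\lambda\le\lambda_0(\varepsilon)$, LambdaSTC is NP-hard to approximate within $2-\varepsilon$, even on bipartite graphs of bounded degree. The proof does not use the Unique Games Conjecture. To our knowledge, the best previous bound at a fixed $\lambda$ was $2137/2136$. We also show that $\lambda$ has to be small: every fixed rational $\lambda\in(0,1)$ admits a polynomial-time $(2-10^{-6}\lambda)$-approximation. Thus, if P ≠ NP, the approximation threshold tends to 2 exactly when $\lambda$ tends to 0.

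## 1 Introduction

The principle of strong triadic closure says that two strong ties of the same person should be closed by a third tie. Sintos and Tsaparas [18] turned it into two optimization problems. In minSTC, one labels as few edges as possible *weak* so that the principle holds. In minSTC+, one may also declare non-edges to be *missing*. Both problems give lower bounds for graph clustering that can be rounded into clusterings [19].

Bengali and Veldt [7] placed these problems in a single family, LambdaSTC, and used it to design fast algorithms for the LambdaCC clustering objective. The parameter $\lambda\in(0,1)$ expresses how much an unobserved tie should be trusted to be absent. The value $\lambda=1/2$ gives minSTC+, and $\lambda>|E|/(|E|+1)$ gives minSTC. The range $\lambda<1/2$ was new in their work and models networks with many unobserved ties. Their CoverLabel algorithm is a 3-approximation for every $\lambda$. Adriaens and Tatti [2] later obtained a 2-approximation by LP rounding.

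Much less is known about lower bounds. Adriaens [1] proved that minSTC is hard to approximate within $2-\varepsilon$ under the Unique Games Conjecture. This applies to LambdaSTC when $\lambda$ approaches 1 as the graph grows. However, $\lambda$ is a modeling choice, and it is natural to hold it fixed. The only explicit hardness factor we know in that setting is $2137/2136$, at $\lambda=1/2$ [2]. These results leave open whether every fixed $\lambda$ admits, say, a $1.01$-approximation.

**The present work: how far the guarantee for LambdaSTC can be improved.** Our main result (Theorem 4.4) is that for every $\varepsilon>0$ there is a $\lambda_0>0$ such that, for each fixed $\lambda\in(0,\lambda_0]$, approximating LambdaSTC within $2-\varepsilon$ is NP-hard. The factor 3 of CoverLabel can therefore be lowered to 2 and, unless P = NP, to no smaller constant. This holds even if each $\lambda$ gets its own algorithm with its own polynomial runtime. The hard graphs have bounded degree and are bipartite. On bipartite graphs, minSTC is simply maximum matching.

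The proof has two parts. Section 3 introduces a problem in which non-edges have individual prices, and shows that a single small $\lambda$ can simulate those prices on bounded-degree instances. The idea is to make a non-edge cheap by letting many copies of the instance share it. Section 4 proves factor-two hardness for the priced problem, starting from ordinary Label Cover.

Section 5 shows that small $\lambda$ is the only place where such a result can hold. We give a $(2-10^{-6}\lambda)$-approximation for every fixed rational $\lambda$ (Theorem 5.3). In particular, the factor-two hardness of minSTC is not approached by fixed values of $\lambda$ near 1. Our constants are far from practical. The two results locate the limit of worst-case guarantees.

## 2 Preliminaries and Related Work

### 2.1 Strong Triadic Closure and LambdaSTC

An *open wedge* centered at $j$ in a graph $G=(V,E)$ is a triple $(i,j,k)$ with $ij,jk\in E$ and $ik\notin E$. An STC-labeling is a set of edges $E_{weak}$ and a set of non-edges $E_{miss}$ that together contain a pair from every open wedge. LambdaSTC minimizes $(1-\lambda)|E_{weak}|+\lambda|E_{miss}|$.

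We divide the objective by $1-\lambda$ and write $w=\lambda/(1-\lambda)$. For a set $H\subseteq E$ of strong edges, let $D(H)$ be the set of non-edges of $G$ whose endpoints have a common neighbor in $(V,H)$. These are exactly the pairs that must be labeled missing. The problem is then to minimize
$$\operatorname{cost}(H)=|E\setminus H|+w\,|D(H)|,$$
and we denote the minimum by $\mathrm{OPT}(G)$.

**Related results.** The problem minSTC+ is also studied as Bad Triangle Transversal on complete signed graphs. On general signed graphs, it is as hard to approximate as Vertex Cover [2]. Such graphs can have pairs that carry no constraint, which LambdaSTC does not allow. Vertex Cover is also the source of hardness for minSTC [1] and cluster deletion [1, 9]. A recent preprint [15] announces factor-two NP-hardness for Vertex Cover; we do not use it.

Adriaens and Tatti asked for a ratio below 2 at $\lambda=1/2$. That case also follows from any ratio below $4/3$ for cluster editing [9, Proposition 4.1]; see [10] for recent work on that problem. The purpose of our algorithm is to cover every fixed $\lambda$.

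### 2.2 Label Cover

An instance consists of a simple bipartite graph with sides $X,Y$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ for each edge $xy$. Labelings $a:X\to\Sigma_X$ and $\beta:Y\to\Sigma_Y$ satisfy $xy$ if $\pi_{xy}(a(x))=\beta(y)$. The *value* of the instance is the largest fraction of edges that can be satisfied at once.

**Theorem 2.1** ([5, 13, 17]). *For every $\eta>0$ there are integers $d_X,d_Y$ and finite alphabets $\Sigma_X,\Sigma_Y$ for which it is NP-hard to distinguish value 1 from value at most $\eta$, even if all nodes of $X$ have degree $d_X$ and all nodes of $Y$ have degree $d_Y$.*

### 2.3 Two Further Tools

**Influences.** For $F:[q]^n\to[0,1]$, the low-degree influence $\mathrm{Inf}_i^{\le d}(F)$ is the sum of the squared Fourier coefficients of $F$ that involve coordinate $i$ and have degree at most $d$, under the uniform measure. These influences sum to at most $d$. Averaging $F$ over some coordinates only deletes Fourier coefficients, so it preserves the mean and increases no influence.

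For a symmetric stochastic $q\times q$ matrix $T$, a *$T$-correlated pair* takes the value $(a,a')$ with probability $T(a,a')/q$.

**Theorem 2.2** (Dinur, Mossel and Regev [12, Theorem 3.1]). *Suppose all eigenvalues of $T$ except the largest have absolute value less than 1. For every $\varepsilon>0$ there are $\gamma,\tau>0$ and an integer $d$ such that the following holds for all $n$. Let $F,F':[q]^n\to[0,1]$ have means at least $\varepsilon$, and suppose $\min\{\mathrm{Inf}_i^{\le d}(F),\mathrm{Inf}_i^{\le d}(F')\}<\tau$ for all $i$. If the pairs $(f_i,f'_i)$ are independent and $T$-correlated, then $\mathbb E[F(f)F'(f')]\ge\gamma$.*

The original statement bounds the expectation below by a Gaussian quantity, up to an arbitrarily small error. That quantity is positive and increasing in the two means, which gives the form above.

**Dense quadratic programs.** The next result is needed only in Section 5.

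**Theorem 2.3** (Arora, Karger and Karpinski [4]). *Fix $c,\kappa>0$. A multilinear quadratic polynomial whose quadratic coefficients have absolute value at most $c$ can be maximized over $\{0,1\}^n$, to within additive error $\kappa n^2$, in polynomial time.*

The version in [4] also asks for linear coefficients of size $O(n)$. To meet this condition, note that a variable whose linear coefficient exceeds $cn$ in absolute value is decided by the sign of that coefficient. After fixing such variables, the remaining linear coefficients have absolute value at most $2cn$.

## 3 Priced STC Labeling

**Problem definition.** An instance $I$ of PricedSTC is a bipartite graph between *hubs* and *leaves*, with edge set $\mathcal E$ and no isolated nodes. Leaves may have any degree. Let $Q$ be the set of unordered pairs of distinct leaves that have a common hub. Each $e\in Q$ has a rational price $p_e\ge0$. A set $K\subseteq\mathcal E$ *buys* $e$ if some hub is joined by $K$ to both leaves of $e$. The goal is to compute
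$$\mathrm{OPT}(I)=\min_{K\subseteq\mathcal E}\Big(|\mathcal E\setminus K|+\sum_{e\text{ bought by }K}p_e\Big).$$
A pair is paid for once, however many hubs use it. Pairs of hubs are free. Taking $K=\emptyset$ shows that $\mathrm{OPT}(I)\le|\mathcal E|$.

**Simulating prices with one parameter.** In the following theorem, $\lambda_0$ does not depend on the size of the instance.

**Theorem 3.1.** *Fix $\Delta$, $p_{\max}$ and $\varepsilon\in(0,1)$. There is a $\lambda_0>0$ such that the following holds for each fixed $\lambda\in(0,\lambda_0]$. Given an instance $I$ with degrees at most $\Delta$ and prices at most $p_{\max}$, one can construct in polynomial time a bipartite graph $G$ and an integer $W>0$ with*
$$\mathrm{OPT}(I)\ \le\ \mathrm{OPT}(G)/W\ \le\ \mathrm{OPT}(I)+\varepsilon|\mathcal E|.$$
*The degrees of $G$ are bounded in terms of $\Delta,p_{\max},\varepsilon$ and $\lambda$.*

*Proof.* **Rounding the prices.** Let $Q^\circ$ consist of $Q$ together with a singleton $\{\ell\}$ of price 0 for every leaf $\ell$. Counting over hubs gives $|Q^\circ|\le\Delta|\mathcal E|$. Set
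$$\nu=\lceil2\Delta/\varepsilon\rceil,\qquad j^*=\lfloor\nu p_{\max}\rfloor+1,\qquad C=j^*!/\nu.$$
For $e\in Q^\circ$, let $j_e=\lfloor\nu p_e\rfloor+1$ and $\mu_e=j^*!/j_e$. Then $\mu_e$ is a positive integer and
$$p_e\le C/\mu_e\le p_e+1/\nu. \tag{1}$$

**Coloring the pairs.** Two distinct members of $Q^\circ$ *conflict* if some member of $Q^\circ$ meets both. Each leaf lies in at most $\Delta^2$ members, so each member has at most $2\Delta^4$ conflicts. Greedily assign numbers from $[2\Delta^4+1]$ so that conflicting members get different numbers. The *color* $c(e)$ of $e$ is its number together with $j_e$. Define
$$\Gamma=\prod_{(i,j)\in[2\Delta^4+1]\times[j^*]}[\,j^*!/j\,].$$
A vector $g\in\Gamma$ has one coordinate per color, and coordinate $c(e)$ has $\mu_e$ possible values. The size of $\Gamma$ depends only on $\Delta,p_{\max}$ and $\varepsilon$.

For a leaf $\ell$, obtain $g^\ell$ from $g$ by erasing the coordinates $c(e)$ for all $e\in Q^\circ$ that contain $\ell$. If $e=\{\ell,\ell'\}\in Q$, then $c(e)$ is the only coordinate erased in both $g^\ell$ and $g^{\ell'}$. Indeed, suppose $e_1\ni\ell$ and $e_2\ni\ell'$ have the same color. Since $e$ meets both, they are equal, and hence both equal $e$. Therefore, as $g$ ranges over $\Gamma$,
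$$(g^\ell,g^{\ell'})\text{ takes exactly }|\Gamma|/\mu_e\text{ values, each equally often.} \tag{2}$$

**The graph.** Let $b=\lceil C/w\rceil$ and $W=b|\Gamma|$. The nodes of $G$ are the tuples $(h,g)$ and $(\ell,g^\ell,i)$, where $h$ is a hub, $\ell$ is a leaf, $g\in\Gamma$ and $i\in[b]$. For each $h\ell\in\mathcal E$, each $g$ and each $i$, join $(h,g)$ to $(\ell,g^\ell,i)$. These $W$ edges are the *lifts* of $h\ell$. The graph is bipartite, with degrees at most $\Delta\max\{b,|\Gamma|\}$.

The lifts of $e=\{\ell,\ell'\}\in Q^\circ$ are the non-edges of the form $\{(\ell,g^\ell,i),(\ell',g^{\ell'},i')\}$. For $e\in Q$ there are exactly $Wb/\mu_e$ lifts, by (2). For a singleton $e=\{\ell\}$ there are at most $Wb/\mu_e$, because $g^\ell$ omits coordinate $c(e)$. Note also that
$$C\le wb\le C+w. \tag{3}$$

**Upper bound.** Let $K$ be optimal for $I$, and let $H$ consist of the lifts of its edges. Each member of $D(H)$ is a lift of a bought pair, a lift of a singleton, or a pair $\{(h,g),(h',g')\}$ in which $h$ and $h'$ (possibly equal) share a leaf. There are at most $\Delta|\mathcal E||\Gamma|^2$ pairs of the last kind. By (1) and (3),
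$$\begin{aligned}\frac{\operatorname{cost}(H)}{W}&\le\Big(1+\frac wC\Big)\Big(\mathrm{OPT}(I)+\frac{\Delta|\mathcal E|}{\nu}\Big)+w\Delta|\Gamma||\mathcal E|\\&\le\mathrm{OPT}(I)+\frac\varepsilon2|\mathcal E|+w\Big(\frac2C+\Delta|\Gamma|\Big)|\mathcal E|.\end{aligned}$$
Neither $C$ nor $\Gamma$ depends on $\lambda$. We choose $\lambda_0$ so that the last term is at most $\varepsilon|\mathcal E|/2$ whenever $\lambda\le\lambda_0$.

**Lower bound.** Let $H$ be any set of edges of $G$. Choose $g\in\Gamma$ and an index $i_\ell\in[b]$ for each leaf, all uniformly and independently. Put $h\ell$ into $K$ if the edge from $(h,g)$ to $(\ell,g^\ell,i_\ell)$ belongs to $H$. This edge is a uniform lift of $h\ell$, so $\mathbb E|\mathcal E\setminus K|=|E\setminus H|/W$.

If $K$ buys $e=\{\ell,\ell'\}$, then $\{(\ell,g^\ell,i_\ell),(\ell',g^{\ell'},i_{\ell'})\}\in D(H)$. By (2), this random pair is a uniform lift of $e$. Let $n_e$ be the number of lifts of $e$ in $D(H)$. By (1) and (3), the expected payment for $e$ is at most
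$$\frac{C}{\mu_e}\cdot\frac{n_e\mu_e}{Wb}\le\frac{wn_e}{W}.$$
Different pairs have different lifts, so the expected cost of $K$ is at most $\operatorname{cost}(H)/W$. ∎

## 4 Factor-Two Hardness

We now reduce Label Cover to bounded-degree PricedSTC. In our instances, a hub can keep almost half of its edges by committing to a label. Doing so buys some pairs, and the total price is small only if different hubs buy the same pairs.

This pattern of constraints, and the dichotomy between many disjoint lists and a small hitting set, come from the hypergraph vertex cover reduction of Dinur, Guruswami, Khot and Regev [11]. The added difficulty is that each shared variable must be an actual pair of nodes in a bounded-degree graph. We achieve this with a product construction. The padding below serves the same purpose as smoothness in Khot's Label Cover instances [14].

### 4.1 The Construction

**Parameters.** Fix a rational $\varepsilon\in(0,1/20)$. Choose $s\ge1$ with $s/(2s+1)\ge1/2-\varepsilon$, and let $q=2s+1$. Call the symbols $1,\dots,s$ *on* and the others *off*. Define
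$$T(a,a')=\begin{cases}0&\text{if both symbols are on,}\\1/(s+1)&\text{if exactly one is on,}\\1/(s+1)^2&\text{if both are off.}\end{cases}$$
This matrix is symmetric and stochastic, with rank 2 and trace $1/(s+1)$. Its nonzero eigenvalues are therefore $1$ and $-s/(s+1)$. Take $\gamma,\tau,d$ from Theorem 2.2, and set, in order,
$$t=\Big\lceil\frac d\tau\Big\rceil,\quad\theta=\frac{\varepsilon^2}{4t},\quad r=\Big\lceil\frac t\theta\Big\rceil,\quad P=\Big\lceil\frac{16}{\varepsilon^2\gamma}\Big\rceil,\quad\delta=\frac\varepsilon P,\quad J=\lceil\delta^{-r}\rceil,\quad\eta=\frac{\varepsilon^4}{64Jr^2}.$$
Take a Label Cover instance from Theorem 2.1 for this $\eta$. Finally, choose an integer $M>d_X/\theta$ and then an integer $k$ with
$$(1-d_X/M^2)^k+M^{-k}\le\varepsilon^2/4. \tag{4}$$
All of these constants depend only on $\varepsilon$.

**Hubs and sites.** Attach $M-d_X$ new nodes of degree one to each node of $X$. Let $Y'$ be $Y$ together with the new nodes. The hubs are the tuples $x\in X^k$. A *site* is a tuple $u\in(Y')^k$. Write $x\sim u$ if $x_c$ is adjacent to $u_c$ for every $c\in[k]$, and let $N(u)=\{x:x\sim u\}$. Each hub has $M^k$ sites, and $1\le|N(u)|\le d_Y^k$.

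Two distinct nodes of $X$ have at most $d_X$ common neighbors. Hence, for distinct hubs $x,x'$ and a uniformly random site $u\sim x$,
$$\Pr[x'\in N(u)]\le d_X/M<\theta. \tag{5}$$

**Leaves.** The index set $\Lambda_u$ of a site $u$ is $N(u)\times\Sigma_X^k$, padded to size $n_0=(d_Y|\Sigma_X|)^k$ with dummy indices used by no other site. The leaves are the pairs $(u,f)$ with $f\in[q]^{\Lambda_u}$. Hub $x$ is joined to $(u,f)$ whenever $x\sim u$. All degrees are bounded by a constant, and $|\mathcal E|=|X|^kM^kq^{n_0}$.

**Prices.** Two sites $u,u'$ with a common hub are *linked* if $u\ne u'$ and $u_c=u'_c\in Y$ for some $c$. For a linked pair, let $c$ be the least such coordinate and let $y=u_c$. Each index $(x,a)\in\Lambda_u\cap\Lambda_{u'}$ then has a *projection* $\pi_{x_cy}(a_c)\in\Sigma_Y$. Consider the following experiment.

1. Choose a hub $x$ uniformly, and choose sites $u,u'\sim x$ uniformly and independently. If they are not linked, stop without output.
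2. Choose $U\subseteq\Sigma_Y$ by including each label independently with probability $\delta$. Call an index in $\Lambda_u\cap\Lambda_{u'}$ *tied* if its projection is not in $U$.
3. Draw $f\in[q]^{\Lambda_u}$ and $f'\in[q]^{\Lambda_{u'}}$. For each tied index $i$, the pair $(f_i,f'_i)$ is $T$-correlated. Every other entry of $f$ and of $f'$ is uniform. All these draws are independent.
4. Output the pair of leaves $\{(u,f),(u',f')\}$.

Given $(u,u')$, Steps 2–4 do not depend on $x$. By (4), Step 1 stops with probability at most $\varepsilon^2/4$.

Set $p_e=P|\mathcal E|\Pr[\text{the output is }e]$. A given unordered pair of sites occurs with probability at most $2d_Y^k/(|X|^kM^{2k})$, so $p_e\le2Pd_Y^kq^{n_0}$, a constant. The resulting instance $I$ can be built in polynomial time. The cost of a set $K\subseteq\mathcal E$ is
$$|\mathcal E\setminus K|+P|\mathcal E|\cdot\Pr[\text{the experiment outputs a pair bought by }K]. \tag{6}$$

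### 4.2 Completeness

**Lemma 4.1.** *If the Label Cover instance has value 1, then $\mathrm{OPT}(I)\le(1/2+2\varepsilon)|\mathcal E|$.*

*Proof.* Let $a,\beta$ satisfy every edge, and extend $a$ to hubs coordinatewise. Let $K$ contain the edge from $x$ to $(u,f)$ exactly when the entry of $f$ at index $(x,a(x))$ is on. Then $|K|=(s/q)|\mathcal E|\ge(1/2-\varepsilon)|\mathcal E|$.

Suppose the output pair is bought through some hub $x'$, which need not be the hub sampled in Step 1. Both $f$ and $f'$ are then on at index $(x',a(x'))$, so this index is not tied. Its projection is $\beta(y)$, whichever hub $x'$ is. Hence $\beta(y)\in U$, which has probability $\delta$ given the linked pair. By (6), the cost of $K$ is at most $(1/2+\varepsilon+P\delta)|\mathcal E|=(1/2+2\varepsilon)|\mathcal E|$. ∎

### 4.3 Soundness

Fix $K\subseteq\mathcal E$. For $x\sim u$, let $F_{x,u}(f)\in\{0,1\}$ indicate whether $K$ joins $x$ to $(u,f)$. Define
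$$L(x,u)=\{i\in\Lambda_u:\mathrm{Inf}_i^{\le d}(F_{x,u})\ge\tau\},\qquad L(x)=\Big\{i:\Pr_{u\sim x}[i\in L(x,u)]\ge\theta\Big\}.$$
A triple $(x,u,u')$ from Step 1 is *good* if

- $u$ and $u'$ are linked,
- $F_{x,u}$ and $F_{x,u'}$ both have mean at least $\varepsilon$, and
- $L(x,u)\cap L(x,u')\subseteq L(x)$.

**Lemma 4.2.** *Every hub satisfies $|L(x)|\le r$ and $L(x)\subseteq\{x\}\times\Sigma_X^k$. If $|K|\ge2\varepsilon|\mathcal E|$, then Step 1 produces a good triple with probability at least $\varepsilon^2/2$.*

*Proof.* Fix $x$ and put $\rho_i=\Pr_{u\sim x}[i\in L(x,u)]$. Since $|L(x,u)|\le t$, we have $\sum_i\rho_i\le t$, and so $|L(x)|\le t/\theta\le r$. An index $(x',a)$ with $x'\ne x$ has $\rho_i<\theta$ by (5). A dummy index has $\rho_i\le M^{-k}<\theta$. This proves the first claim.

Given $x$, the sites $u$ and $u'$ are independent. The third condition therefore fails with probability at most $\sum_{i\notin L(x)}\rho_i^2\le\theta t=\varepsilon^2/4$.

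The mean of $F_{x,u}$, averaged over $x$ and $u$, equals $|K|/|\mathcal E|\ge2\varepsilon$. So this mean is at least $\varepsilon$ with probability at least $\varepsilon$. By conditional independence and Jensen's inequality, the second condition holds with probability at least $\varepsilon^2$. The first condition fails with probability at most $\varepsilon^2/4$, and the lemma follows. ∎

**Lemma 4.3.** *If the Label Cover instance has value at most $\eta$, then $\mathrm{OPT}(I)\ge(1-2\varepsilon)|\mathcal E|$.*

*Proof.* If $|K|<2\varepsilon|\mathcal E|$, the first term of (6) suffices. So assume $|K|\ge2\varepsilon|\mathcal E|$.

Call $(u,u')$ *rich* if, conditioned on $(u,u')$, the triple in Step 1 is good with probability at least $\varepsilon^2/4$. Rich pairs are linked. By Lemma 4.2, the sampled pair is rich with probability at least $\varepsilon^2/4$.

Fix a rich pair. For each $x$ such that $(x,u,u')$ is good, let $\Pi_x\subseteq\Sigma_Y$ be the set of projections of the indices in $L(x)$. By Lemma 4.2, this set is well defined and $|\Pi_x|\le r$. Call the rich pair *pierced* if some set of at most $Jr$ labels meets every such $\Pi_x$. At least one of two cases occurs.

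**Case 1: the pair is rich and pierced with probability at least $\varepsilon^2/8$.** We derive a contradiction. For a pierced pair, some label $\beta(u,u')$ in the piercing set satisfies
$$\Pr\big[(x,u,u')\text{ is good and }\beta(u,u')\in\Pi_x\ \big|\ u,u'\big]\ge\frac{\varepsilon^2}{4Jr}.$$
Define $\beta(u,u')$ arbitrarily for the other linked pairs. For each hub, choose $a(x)\in\Sigma_X^k$ so that $(x,a(x))$ is uniform in $L(x)$, or arbitrarily if $L(x)$ is empty. Then
$$\Pr\big[u,u'\text{ are linked and }\pi_{x_cy}(a(x)_c)=\beta(u,u')\big]\ge\frac{\varepsilon^2}{8}\cdot\frac{\varepsilon^2}{4Jr}\cdot\frac1r=2\eta.$$
Fix a choice of $a$ that attains this bound.

Now condition on the pair being linked, on the value of $c$, and on $(x_j,u_j,u'_j)$ for all $j\ne c$. Some such conditioning keeps the success probability at least $2\eta$. The $k$ coordinates in Step 1 are independent, and the only condition placed on coordinate $c$ is $u_c=u'_c\in Y$. Thus $(x_c,y)$ is a uniform edge of the Label Cover instance. Moreover, $a(x)_c$ is now a function of $x_c$ alone, and $\beta(u,u')$ is a function of $y$ alone. These two functions satisfy at least a $2\eta$ fraction of the edges, a contradiction.

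**Case 2: the pair is rich and not pierced with probability at least $\varepsilon^2/8$.** Fix such a pair. Either some $\Pi_x$ is empty, or $J$ of the sets $\Pi_x$ are pairwise disjoint. Otherwise, the union of a maximal disjoint subfamily would pierce the pair. In both situations, $U$ contains some $\Pi_x$ with probability at least $1-(1-\delta^r)^J\ge1/2$.

Fix such a set $U$ and a hub $x$ with $(x,u,u')$ good and $\Pi_x\subseteq U$. Every index in $L(x,u)\cap L(x,u')$ lies in $L(x)$. Its projection is therefore in $U$, so it is not tied.

Average $F_{x,u}$ and $F_{x,u'}$ over all their untied indices. The two resulting functions of the tied indices have means at least $\varepsilon$, and no index has low-degree influence at least $\tau$ in both. The untied entries of $f$ and $f'$ are independent and uniform, so Theorem 2.2 gives
$$\Pr\big[F_{x,u}(f)=F_{x,u'}(f')=1\ \big|\ u,u',U\big]\ge\gamma.$$
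In this event, $K$ buys the output pair through $x$. Overall, the experiment outputs a bought pair with probability at least $\varepsilon^2\gamma/16\ge1/P$. By (6), the cost of $K$ is at least $|\mathcal E|$. ∎

### 4.4 Hardness of LambdaSTC

**Theorem 4.4.** *For every $\varepsilon'\in(0,1)$ there is a $\lambda_0>0$ such that, for each fixed $\lambda\in(0,\lambda_0]$, it is NP-hard to approximate LambdaSTC within $2-\varepsilon'$. This holds on bipartite graphs whose maximum degree is bounded in terms of $\varepsilon'$ and $\lambda$.*

*Proof.* Take a rational $\varepsilon\in(0,\varepsilon'/20)$. The degrees and prices of $I$ are bounded in terms of $\varepsilon$, so Theorem 3.1 applies with a $\lambda_0$ that depends only on $\varepsilon$. Let $G$ and $W$ be its output.

If the Label Cover instance has value 1, Lemma 4.1 gives $\mathrm{OPT}(G)\le(1/2+3\varepsilon)W|\mathcal E|$. If its value is at most $\eta$, Lemma 4.3 gives $\mathrm{OPT}(G)\ge(1-2\varepsilon)W|\mathcal E|$. The ratio of these bounds is
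$$\frac{2-4\varepsilon}{1+6\varepsilon}>2-16\varepsilon>2-\varepsilon'.\qquad∎$$

## 5 A Ratio Below Two for Every Fixed λ

We now show that $\lambda_0$ must tend to 0 with $\varepsilon'$ in Theorem 4.4, unless P = NP. Fix a rational $\lambda\in(0,1)$ and set $\sigma=10^{-6}\lambda$. Write $\mathrm{OPT}=\mathrm{OPT}(G)$. Let $H^*$ be an optimal solution and let $D^*=D(H^*)$.

We start from the threshold rounding of Adriaens and Tatti [2]. If it loses a factor close to 2, then nearly all of its cost comes from edges with LP value close to $1/2$. We show how to save a constant fraction of that cost.

### 5.1 When Threshold Rounding Is Nearly Tight

Solve the following version of the LambdaSTC relaxation, in which non-edges are discounted:
$$\begin{aligned}\min\quad&\sum_{e\in E}x_e+\frac34\,w\sum_{e\notin E}z_e\\\text{s.t.}\quad&x_{ij}+x_{jk}+z_{ik}\ge1\quad\text{for each open wedge }(i,j,k)\text{ centered at }j,\\&0\le x,z\le1.\end{aligned} \tag{7}$$
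For an optimal solution, put $\bar x=\sum x_e$ and $\bar z=w\sum z_e$. Comparing with $H^*$ gives $\bar x+\frac34\bar z\le\mathrm{OPT}-\frac14w|D^*|$.

Let $H_\rho=\{e\in E:x_e<\rho\}$, with $\rho$ uniform in $(0,1/2)$. An edge is weak with probability $2x_e-(2x_e-1)_+$. A non-edge $e$ lies in $D(H_\rho)$ only if $z_e>1-2\rho$, which has probability $z_e$. Hence
$$\mathbb E[\operatorname{cost}(H_\rho)]\le2\,\mathrm{OPT}-\tfrac12w|D^*|-\tfrac12\bar z-\sum_e(2x_e-1)_+. \tag{8}$$
Call the instance *tight* if every $H_\rho$ costs more than $(2-\sigma)\mathrm{OPT}$. By (8), a tight instance has $\mathrm{OPT}>0$.

Partition the edges into
$$E_0=\{e:x_e<0.499\},\qquad E_h=\{e:0.499\le x_e\le0.5005\},\qquad E_1=\{e:x_e>0.5005\}.$$
Let $m=|E_h|$, and let $F$ be the set of non-edges with $z_e>0.0005$. The constraints of (7) imply:

> $(*)$ If an open wedge has one edge in $E_0$ and the other in $E_0\cup E_h$, then its non-edge is in $F$.

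Put $\xi=|E_1|+w|F|+w|D^*|$ and $R=|E_1|+|F|+|D^*|$. Since $\min\{1,w\}\ge\lambda$, we have $R\le\xi/\lambda$. On a tight instance, (8) gives
$$\xi/2000\le w|D^*|+\bar z+2\sum_e(2x_e-1)_+<2\sigma\,\mathrm{OPT}.$$
The set $E_0=H_{0.499}$ costs at most $m+\xi$ by $(*)$. Also $0.499\,m\le\bar x\le\mathrm{OPT}$. Every tight instance therefore satisfies
$$\xi,R<0.004\,\mathrm{OPT}\qquad\text{and}\qquad1.99\,\mathrm{OPT}<m<2.005\,\mathrm{OPT}. \tag{9}$$

### 5.2 Finding Sets of Edges to Keep

Let $\deg(v)$ be the degree of $v$ in $E_h$, and let $\operatorname{vol}(S)=\sum_{v\in S}\deg(v)$. Let $e(S)$ count the edges of $E_h$ inside $S$. Let $n(S)$ count the non-edges inside $S$ that are not in $F$. Define
$$\Psi(S)=e(S)-w\,n(S)-\operatorname{vol}(S)/20.$$
We greedily extract sets with $\Psi(S)>0$. Extracting clusters found by sampling is also the approach of [8] to the cluster LP.

Write $N_0[v]$ for the closed neighborhood of $v$ in $E_0$, and $N_h(v)$ for its open neighborhood in $E_h$. A *candidate* in $U\subseteq V$ is a triple $(v,A,B)$ such that

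- $v\in U$, $A\subseteq U\cap N_0[v]$ and $B\subseteq U\cap N_h(v)$, and
- either $B=\emptyset$ or $|B|\ge\deg(v)/100$.

Its *surplus* is $\Psi(A\cup B)-|A\cup B||B|/100$.

**Lemma 5.1.** *If the instance is tight and $\operatorname{vol}(V\setminus U)<m/10$, then some candidate in $U$ has positive surplus.*

*Proof.* Let $K$ be the set of edges of $H^*\cap E_h$ inside $U$. By (9), $|K|\ge m-\mathrm{OPT}-m/10\ge0.39m$. For the analysis only, we run the following variant of Pivot [3]. Start with $U'=U$ and repeat these steps until $U'$ is empty.

1. While some node $v$ has at least one but fewer than $\deg(v)/100$ edges in $K$, discard those edges from $K$.
2. Let $G'$ be the graph on $U'$ formed by $K$ and the edges of $E_0$ inside $U'$. Choose $v\in U'$ uniformly. Let $A=U'\cap N_0[v]$, let $B$ be the set of $K$-neighbors of $v$, and let $S=A\cup B$.
3. Remove $S$ from $U'$, and remove from $K$ all edges that meet $S$.

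Each $(v,A,B)$ is a candidate in $U$. Each node triggers Step 1 at most once, so that step discards at most $0.02m$ edges in total. Step 3 therefore removes at least $0.37m$ edges in total.

Consider one round, conditioned on the earlier rounds. The set $S$ is the closed neighborhood of the pivot in $G'$. An open wedge of $G'$ yields an edge leaving $S$ when one of its two ends is the pivot. It yields a non-adjacent pair inside $S$ when its center is the pivot. So, as in [6, Lemma 3.1], the expected number of edges of $G'$ leaving $S$ is twice the expected number of pairs inside $S$ that are non-adjacent in $G'$.

A non-edge of $G$ inside $S$ forms an open wedge with the pivot. It lies in $D^*$ if both edges of that wedge are in $K$, and it lies in $F$ otherwise, by $(*)$. Thus every pair inside $S$ that is non-adjacent in $G'$ belongs to $E_h\setminus K$ or to $E_1\cup F\cup D^*$.

Let $R(S)$ count the pairs of $E_1\cup F\cup D^*$ inside $S$. It follows that Step 3 removes at most $2\,\mathbb E[e(S)+R(S)]$ edges in expectation. Summing over the rounds gives
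$$\mathbb E\sum_Se(S)\ge0.185m-R,\qquad\sum_Sw\,n(S)\le w|D^*|\le\xi.$$

In each round, a node $v$ belongs to $S$ with probability $|N_{G'}[v]|/|U'|$. Hence
$$\mathbb E\big[|S||B|\big]=\frac1{|U'|}\sum_{v\in U'}|N_{G'}[v]|\deg_K(v)=\mathbb E\sum_{v\in S}\deg_K(v)\le\mathbb E[\operatorname{vol}(S)].$$
The volumes of the sets $S$ sum to at most $2m$. The expected total surplus is therefore at least $0.185m-R-\xi-0.1m-0.02m$, which is positive by (9). ∎

**Lemma 5.2.** *For fixed $\lambda$ and any $U\subseteq V$, one can find in polynomial time a set $S\subseteq U$ such that $\Psi(S)$ is at least the surplus of every candidate in $U$.*

*Proof.* Fix a candidate $(v,A,B)$ and let $N=U\cap N_h(v)$. Write $e(u,A')$ for the number of edges of $E_h$ between a node $u$ and a set $A'$. For $A'\subseteq U\cap N_0[v]$ and $B'\subseteq N$, property $(*)$ gives $n(A'\cup B')=n(B')$. Therefore
$$\Psi(A'\cup B')=e(A')-\frac{\operatorname{vol}(A')}{20}+\Psi(B')+\sum_{u\in B'}e(u,A'). \tag{10}$$
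For fixed $v$ and $B'$, this is a quadratic function of the indicator vector of $A'$ with nonnegative quadratic coefficients. The best $A'$ can thus be found by a minimum cut [16]. It suffices to produce, for each $v$, a polynomial-size list of sets $B'$, one of which makes $\Psi(A\cup B')$ at least the surplus. We put $\emptyset$ on the list, which handles $B=\emptyset$.

Otherwise $|N|\le100|B|$. Sample $10^8$ nodes of $A$ uniformly with replacement. Let $\hat e(u)$ be $|A|$ times the fraction of the sample joined to $u$ by $E_h$. If $A=\emptyset$, put $\hat e=0$. This estimate of $e(u,A)$ is unbiased and has standard deviation at most $|A|/(2\cdot10^4)$. Some sample therefore satisfies
$$\sum_{u\in N}|\hat e(u)-e(u,A)|\le|A||B|/200.$$

Enumerate all possible values of $|A|$ and all possible samples. For each, apply Theorem 2.3 with $c=\max\{1,w\}$ and $\kappa=10^{-6}$ to maximize $\Psi(B')+\sum_{u\in B'}\hat e(u)$ over $B'\subseteq N$, and add the result to the list. The additive error is at most $10^{-6}|N|^2\le|B|^2/100$. For the correct size and sample, (10) gives
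$$\Psi(A\cup B')\ge\Psi(A\cup B)-2\cdot\frac{|A||B|}{200}-\frac{|B|^2}{100}.$$
The right side is the surplus. ∎

### 5.3 The Algorithm

> **Algorithm 1** RoundAndRecover$(G,\lambda)$
>
> 1. Solve LP (7) and form all the sets $H_\rho$ for $\rho\in(0,1/2)$.
> 2. Set $U=V$ and $H=E_0$.
> 3. While Lemma 5.2 returns a set $S\subseteq U$ with $\Psi(S)>0$, add to $H$ the edges of $E_h$ inside $S$, and remove $S$ from $U$.
> 4. Return the cheapest of $H$ and the sets $H_\rho$.

**Theorem 5.3.** *For every fixed rational $\lambda\in(0,1)$, Algorithm 1 is a polynomial-time $(2-10^{-6}\lambda)$-approximation for LambdaSTC.*

*Proof.* There are at most $|E|+1$ distinct sets $H_\rho$. Each iteration of Step 3 removes at least one node, since $\Psi(\emptyset)=0$. The runtime is thus polynomial for fixed $\lambda$.

If the instance is not tight, some $H_\rho$ meets the guarantee. Suppose it is tight, and let $S_1,S_2,\dots$ be the sets removed in Step 3. At termination, Lemma 5.2 shows that no candidate in $U$ has positive surplus. Lemma 5.1 then gives $\sum_i\operatorname{vol}(S_i)\ge m/10$. Since each $\Psi(S_i)$ is positive,
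$$\sum_i\big(e(S_i)-w\,n(S_i)\big)\ge m/200.$$
Two edges of $H\cap E_h$ that share a node lie inside the same $S_i$. Together with $(*)$, this shows that every member of $D(H)$ is in $F$ or is counted by some $n(S_i)$. By (9),
$$\operatorname{cost}(H)\le m+\xi-\frac m{200}\le(0.995\cdot2.005+0.004)\,\mathrm{OPT}<(2-\sigma)\,\mathrm{OPT}.\qquad∎$$

For rational $\lambda\in(0,1)$, let $\alpha(\lambda)$ be the infimum of the ratios achievable in polynomial time for LambdaSTC with that fixed parameter.

**Corollary 5.4.** *We have $\alpha(\lambda)<2$ for every $\lambda$. If P ≠ NP, then a sequence of rational parameters satisfies $\alpha(\lambda_i)\to2$ if and only if $\lambda_i\to0$.*

*Proof.* Theorem 5.3 gives $\alpha(\lambda)\le2-10^{-6}\lambda$. This proves the first claim and the "only if" direction. Theorem 4.4 gives the "if" direction. ∎

## 6 Conclusion

Unless P = NP, 2 is the smallest constant that can replace 3 in Bengali and Veldt's guarantee for LambdaSTC, even when $\lambda$ is fixed in advance. Among fixed parameters, this barrier is approached only as $\lambda\to0$.

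The rate of convergence remains open. Our algorithm shows that $2-\alpha(\lambda)=\Omega(\lambda)$, while our reduction makes $\lambda_0$ extremely small in terms of $\varepsilon$. We also do not determine $\alpha(\lambda)$ at any single value of $\lambda$. Finally, the exponent in the runtime of Algorithm 1 is enormous and depends on $\lambda$. It would be useful to know whether a method as scalable as CoverLabel can beat 2 at moderate values of $\lambda$.
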